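# Fractal Gadgets Beyond Self-Similarity: The Limit Sets of Iterated Narrow Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sets obtained by iterating a single narrow ReLU block. An input $x\in[0,1]$ is discarded as soon as its orbit enters a fixed open window, and the inputs that are never discarded form the *limit set*. The fractal gadgets used in hardness proofs for verification recognise self-similar Cantor sets in this spirit. Which other sets have a gadget?

Our main result is that *the limit sets obtained at width 2 are exactly the effectively closed subsets of $[0,1]$*. One fixed block produces them all, and no larger width produces anything else. In $[0,1]^d$ the same statement holds at width $d+1$ and fails at width $d$. The construction also shows that reachability for iterated ReLU networks is undecidable at width 2, whereas earlier simulations of Turing machines use width 3 or 4.

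Self-similarity remains necessary in two respects. A Cantor set obtained from a self-map of the line has at most four types of gaps up to local similarity, and the gaps that a width-2 block opens in $t$ steps have $O(t^2)$ types.

**Keywords:** Neural network verification, Narrow networks, Piecewise-affine dynamics, Computable analysis

## 1 Introduction

The basic verification question about an iterated neural network is whether some input eventually reaches a prescribed region. Behind it lies a geometric object, the set of inputs that never do. We determine which sets arise in this way, and the width needed to obtain them all.

**Fractal gadgets.** Bournez, Cohen, Cohen and Wurm [3] recognise the finite levels of a Cantor set by iterating a width-2 self-map of $[0,1]$. They use this *fractal gadget* to prove that verification is NP-complete at width 4, and they attribute its constant width to the self-similarity of the set [3, Section 5]. This suggests a question that, to our knowledge, has not been asked: *which sets have a fractal gadget?* Is there one for a fat Cantor set, or for the image of a Cantor set under $x\mapsto x^2$? We want the set exactly, on all real inputs, from finitely many rational weights.

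**Width and computational power.** Turing machines can be simulated by recurrent networks [13] and by piecewise-affine maps of the plane [9]. For ReLU blocks, width 3 suffices on encoded configurations [4, Theorem 23]. Width 4 gives a simulation that also detects invalid encodings, and with it undecidability on convex input regions [5]. These ReLU constructions keep two neurons for the tape and a third for arithmetic.

Dynamical systems with non-computable basins of attraction are also known [14]. Such results exhibit complicated sets, but do not realise a prescribed set on a whole interval. A separate line of work uses an iterated block to approximate continuous functions [1, 15].

**Main contribution.** The limit set of any gadget is effectively closed: its complement is a recursively enumerable union of open boxes. We prove that this is the only restriction, already at the width 2 used in [3], provided both neurons pass their values to the next iteration (Theorem 5.1). For inputs in $[0,1]^d$ the exact threshold is $d+1$ (Proposition 5.4). For example, a rescaled copy of the Mandelbrot set is the limit set of a width-3 gadget.

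**Consequences for verification.** Reachability is RE-complete for one fixed block of width 2, even from initial rectangles with non-empty interior (Corollary 4.2). There is a width-2 gadget that discards every computable input and yet keeps 99% of $[0,1]$. The inputs that visit the window infinitely often can form any effective $G_\delta$ set (Corollary 5.3).

**The role of self-similarity.** The explanation offered in [3] is correct for gadgets with a scalar state, and at width 2 it is correct about speed (Theorem 5.5). The squared Cantor set has no scalar gadget of any width. It has gadgets of width 2, but they all need exponential time to reach $n$ digits of precision (Corollary 5.6).

**Technical highlights.** At width 2, an inactive neuron collapses the plane to a line. The block therefore has rank two only on the convex region where all neurons are active, and there it is a single affine map. We choose that map to be a *saddle*, which expands one coordinate and contracts the other. Two passages near the saddle turn a number $100^{-r}\mu$ into the pair $(100^{-r}\mu,100^{-r})$, up to a fixed affine map. A fixed sequence of layers can then apply a piecewise-affine function to $\mu$ without losing $r$.

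We thus obtain a one-dimensional piecewise-affine system with one extra counter. That an extra counter makes such systems universal is a known idea [2]; the new step is to obtain the counter without a third neuron. The machine never reads the digits of its real input. It deforms the input reversibly, so that the intervals to be removed pass in turn through the window.

**Organisation.** Section 2 gives the definitions and the encoding, and Section 3 the elementary subnetworks. Section 4 builds the simulation. Section 5 characterises limit sets and proves the lower bounds.

## 2 Definitions

### 2.1 Networks and gadgets

We use the model of [3]. A network alternates rational affine maps with coordinatewise $\operatorname{ReLU}$, and its *width* is the largest number of neurons in a hidden layer. There are no skip connections. We write $G^{[t]}$ for the $t$-th iterate of $G$. *CPA* means continuous and piecewise affine, with finitely many pieces and rational coefficients.

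**Definition 2.1 (Gadget).** A *gadget of width $w$* on $[0,1]^d$ consists of

- a rational affine map $\iota\colon\mathbb R^d\to\mathbb R^k$, where $k\le w$;
- a network $G\colon\mathbb R^k\to\mathbb R^k$ of width $w$;
- an open convex rational polyhedron $W\subseteq\mathbb R^k$, the *window*.

An input $x$ *raises an alarm* at time $t$ if $G^{[t]}(\iota(x))\in W$. Let $K_t\subseteq[0,1]^d$ be the set of inputs that raise no alarm at times $0,\dots,t$. The *limit set* is $\bigcap_tK_t$. The gadget is *scalar* if $k=1$.

For instance, the Cantor set of [3],
$$\mathcal C=\Bigl\{\sum_{i\ge1}a_i4^{-i}:a_i\in\{1,3\}\Bigr\}\subseteq[\tfrac13,1],$$
is the limit set of the scalar gadget $\iota(x)=x$, $G(x)=\frac53-4|x-\frac23|$, $W=(-\infty,\frac13)$.

**Definition 2.2.** A subset of $[0,1]^d$ is *effectively open* if it is the trace on the cube of a recursively enumerable union of open boxes with dyadic corners. Its complement is *effectively closed*. An *effective $G_\delta$ set* is the intersection of a uniformly effectively open sequence.

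### 2.2 Counter machines with passengers

A *deformation* is an increasing CPA bijection of $[0,1]$, or a coordinatewise product of such maps.

A *machine with $d$ passengers* has states $0,\dots,Q-1$, two counters $n,m\in\mathbb N$, and real registers $y_1,\dots,y_d\in[0,1]$. In each state it does one of the following, and then moves to a prescribed state:

- increment a counter, or decrement it if it is positive;
- test a counter for zero, the next state depending on the answer;
- apply a prescribed deformation to one passenger, if $m=0$;
- do nothing.

The control flow never depends on the passengers. A related model, in which a Turing machine drives a real state, appears in [1].

We use Minsky's simulation [11, Section 14.1] in the following form. A program with any fixed number of counters $c_1,c_2,\dots$ can be run on two counters by replacing each counter instruction with a subroutine. Between subroutines, $n=2^{c_1}3^{c_2}\cdots$ and $m=0$. Deformations and idle instructions can be executed at these moments, so an arbitrary algorithm can decide which of them to execute.

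### 2.3 Encoding a configuration: scale and mantissa

For a configuration $c=(q,n,m,y)$, put
$$\nu=4^{-m-1}(2+y_1),\qquad \mu=3+\frac{q+\nu}{Q}\in[3,4),\qquad Z=(y_2,\dots,y_d).$$
With $h(v)=v+\operatorname{ReLU}(v-\frac1{100})$, define
$$s=h(100^{-n-1}\mu),\qquad \operatorname{enc}(c)=(s,\ 8+s,\ Z)\in\mathbb R^{d+1}.$$
The map $h$ makes the event $n=0$ visible in the mantissa. Indeed,
$$s=100^{-n-1}\hat\mu,\qquad\text{where}\qquad
\hat\mu=\begin{cases}\mu\in[3,4)&\text{if }n>0,\\ 2\mu-1\in[5,7)&\text{if }n=0.\end{cases}$$
We write $c'$ for the successor of $c$, and $n',\mu',s',Z'$, and so on, for its data. Points of $\mathbb R^{d+1}$ are written $(X,Y,Z)$. When $d=1$ the component $Z$ is absent.

## 3 Auxiliary results

A *cut* of $\mathbb R^k$ is a map
$$z\longmapsto z-\operatorname{ReLU}(\ell(z))\,u,$$
where $\ell$ is a rational affine form whose linear part takes the value 1 on the rational vector $u$. It fixes the half-space $\ell\le0$ and projects every other point along $u$ onto the hyperplane $\ell=0$. This view of narrow layers as projections is used for lower bounds in [12]. Here we use it for programming.

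**Lemma 3.1 (Cuts are layers).** *On a bounded subset of $\mathbb R^k$, any composition of cuts and rational affine maps agrees with a network of width $k$.*

*Proof.* Complete $\ell$ to rational affine coordinates $(\ell,\ell_2,\dots,\ell_k)$ with $\ell_2,\dots,\ell_k$ constant along $u$. The cut replaces $\ell$ with $-\operatorname{ReLU}(-\ell)$. It preserves each $\ell_i$, which on a bounded set equals $\operatorname{ReLU}(\ell_i+M)-M$ for large $M$. Bounded sets have bounded images, and consecutive affine maps merge. ∎

**Lemma 3.2 (One step on the mantissa).** *For every machine there are disjoint closed rational intervals $I_1<\dots<I_p$ in $[3,7)$, deformations $f_1,\dots,f_p$ of $[0,1]^{d-1}$, and a CPA function $g\colon[0,7]\to(0,\infty)$ with $g(0)=1$, with the following property. For every configuration, $\hat\mu$ lies in some $I_j$, and*
$$g(\hat\mu)=100^{\,n-n'}\mu',\qquad Z'=f_j(Z).$$

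*Proof.* We have $\nu\in[\frac12,\frac34]$ if $m=0$, and $\nu\in[0,\frac3{16}]$ otherwise. This gives $2Q$ disjoint closed intervals for $\mu$. Together with their images under $\mu\mapsto2\mu-1$, they are the $I_j$.

The interval containing $\hat\mu$ determines $q$ and which counters vanish. It therefore determines $q'$, the difference $n-n'$, and the deformation $f_j$ applied to $Z$. It also determines which of the formulas
$$\nu,\qquad \nu/4,\qquad 4\nu,\qquad \bigl(2+f(4\nu-2)\bigr)/4$$
gives $\nu'$. The last one corresponds to applying a deformation $f$ to $y_1$.

Hence $100^{n-n'}\mu'$ is given by a positive CPA function of $\hat\mu$ on each $I_j$. Set $g(0)=g(7)=1$ and interpolate affinely elsewhere. ∎

The next lemma evaluates $g$ at all scales at once. Put $R=[0,7]\times[-\frac1{10},\frac1{10}]$.

**Lemma 3.3 (Sweep).** *Let $g\colon[0,7]\to(0,\infty)$ be CPA with $g(0)=1$. Some composition of cuts of the plane fixes $R$ pointwise and satisfies*
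$$(8+a\xi,\,-a)\longmapsto(8,\,-a\,g(\xi))\qquad\text{for all }a>0,\ \xi\in[0,7].$$

*Proof.* Choose $0=\theta_0<\dots<\theta_r=7$ such that $g$ is affine on each $[\theta_i,\theta_{i+1}]$. On that interval write $g(\xi)=g(\theta_i)(1+\kappa_i(\xi-\theta_i))$. Let cut $i$ be given by
$$\ell=X-8+\theta_iY,\qquad u=(1-\theta_i\kappa_i,\ \kappa_i).$$
It fixes $R$, where $\ell\le-1+\frac7{10}$.

At the point with parameters $(a,\xi)$ we have $\ell=a(\xi-\theta_i)$. The point is thus fixed if $\xi\le\theta_i$. If $\xi\in[\theta_i,\theta_{i+1}]$, its new parameters are $(a\,g(\xi)/g(\theta_i),\ \theta_i)$.

Apply the cuts in the order $i=r-1,\dots,0$. Before cut $i$ we have $\xi\le\theta_{i+1}$, so each cut keeps $a$ positive and preserves the product $a\,g(\xi)$. At the end $\xi=0$, and $g(0)=1$. ∎

**Lemma 3.4 (Selection).** *Let $I_j$ and $f_j$ be as in Lemma 3.2. Some composition of cuts of $\mathbb R^{d+1}$ acts as follows whenever $Z\in[0,1]^{d-1}$. It fixes $(X,Y,Z)$ if $X\le2$, and sends it to $(2,Y,f_j(Z))$ if $X\in I_j$. For $d=1$ we take the single cut $X\leftarrow\min(X,2)$.*

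*Proof.* Let $d\ge2$. Call $z\mapsto z+\kappa\operatorname{ReLU}(z-\zeta)$, with $\kappa>-1$, a *hinge*. Given rationals $\alpha<\beta$, consider the cut
$$\ell=X-\beta+\varepsilon(Z_i-\zeta),\qquad u=(1+\kappa)\,e_X-(\kappa/\varepsilon)\,e_{Z_i},$$
preceded by $X\leftarrow\min(X,\beta)$ and followed by $X\leftarrow\min(X,\alpha)$.

On the hyperplane $X=\beta$, the middle cut applies the hinge to $Z_i$ and lowers $X$ by $\varepsilon(1+\kappa)\operatorname{ReLU}(Z_i-\zeta)$. For $Z$ in a bounded set and $\varepsilon>0$ small enough, the three cuts therefore fix the points with $X\le\alpha$. They send the points with $X\ge\beta$ to $X=\alpha$ and apply the hinge to them.

Every deformation of $[0,1]$ is a composition of hinges, obtained by correcting the slopes from left to right. Subdividing $[\alpha,\beta]$, we can thus replace the hinge with any deformation of $Z$.

Now choose $\alpha_j<\beta_j$ strictly between $I_{j-1}$ and $I_j$ for $j\ge2$, and put $\alpha_1=2$, $\beta_1=3$, $f_0=\mathrm{id}$. For $j=p,\dots,1$, apply the construction on $[\alpha_j,\beta_j]$ with the deformation $f_{j-1}^{-1}\circ f_j$. A point with $X\in I_j$ is fixed until stage $j$, and then undergoes stages $j,\dots,1$. Their deformations compose to $f_j$. ∎

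## 4 Simulation at width $d+1$

For a configuration $c$, put $s^*=100^{-n-1}(8+s)$ and, for $0\le j\le n+1$,
$$P_j=\bigl(100^js,\ 100^{-j}(8+s)\bigr),\qquad P_j^*=\bigl(100^js^*,\ -100^{-j}\bigr).$$

**Theorem 4.1.** *For every machine with $d$ passengers there is a network $G\colon\mathbb R^{d+1}\to\mathbb R^{d+1}$ of width $d+1$ such that, for every configuration $c$, the orbit of $\operatorname{enc}(c)$ begins with*
$$(P_0,Z),\dots,(P_n,Z),\quad(P_0^*,Z'),\dots,(P_n^*,Z'),\quad\operatorname{enc}(c').$$

### 4.1 Construction of the block

The block first applies the saddle
$$A(X,Y,Z)=(100X,\ Y/100,\ Z),$$
and then the eight stages below, with $g$, $I_j$ and $f_j$ taken from Lemma 3.2. Only stage 6 reads or modifies $Z$.

The last column follows $P_{n+1}^*$ through stages 1–5, and $P_{n+1}$ through stages 6–8. In it, $v=100^{-n'-1}\mu'\le\frac4{100}$ and $\rho=\operatorname{ReLU}(v-\frac1{100})$.

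| stage | $\ell$ | $u$ | effect |
|---|---|---|---|
| 1 | Lemma 3.3 | | $P_{n+1}^*\mapsto(8,-v)$ |
| 2 | $X-7$ | $(1,-16)$ | $\mapsto(7,\ 16-v)$ |
| 3 | $Y-9$ | $(1,1)$ | $\mapsto(v,\ 9)$ |
| 4 | $X+Y-9-\frac1{100}$ | $(-1,2)$ | $\mapsto(v+\rho,\ 9-2\rho)$ |
| 5 | $Y-X-8$ | $(0,1)$ | $\mapsto(s',\ 8+s')$ |
| 6 | Lemma 3.4 | | $P_{n+1}\mapsto(2,\ s^*)$ |
| 7 | $X-1$ | $(1,2)$ | $\mapsto(1,\ s^*-2)$ |
| 8 | $-Y-1$ | $(1,-1)$ | $\mapsto(s^*,-1)=P_0^*$ |

All the states in Theorem 4.1 lie in $[0,1]\times[-1,9]\times[0,1]^{d-1}$. We let $G$ be a network of width $d+1$ that computes this composition on that box (Lemma 3.1).

**Example.** Let $d=1$, $n=1$ and $\mu=3.5$. The orbit starts with
$$(0.00035,\ 8.00035)\mapsto(0.035,\ 0.0800035)\mapsto(0.000800035,\ -1)\mapsto(0.0800035,\ -0.01).$$
The next application of $A$ gives $(8,0)+10^{-4}(3.5,-1)$. Both $s$ and its scale are now available, and the sweep evaluates $g(3.5)$ at that scale.

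### 4.2 Correctness of the simulation

*Proof of Theorem 4.1.* The saddle sends $P_j$ to $P_{j+1}$ and $P_j^*$ to $P_{j+1}^*$. Stages 1–5 fix $R$ pointwise. Stages 6–8 fix every point with $X\le1$, $Y\ge-1$ and $Z\in[0,1]^{d-1}$. There are three cases for the point produced by the saddle.

*It is $P_j$ or $P_j^*$ with $1\le j\le n$.* Since $s<0.07$, we have $0<X<\frac1{10}$ and $|Y|<\frac1{10}$. All eight stages fix the point.

*It is $P_{n+1}=(\hat\mu,s^*)$.* This point lies in $R$, so stages 1–5 fix it. Stage 6 sends it to $(2,s^*)$ and replaces $Z$ with $Z'$. The forms of stages 7 and 8 then take the positive values $1$ and $1-s^*$, which gives the entries of the table.

*It is $P_{n+1}^*=(8+a\hat\mu,-a)$, where $a=100^{-n-1}$.* By Lemma 3.2 we have $a\,g(\hat\mu)=v$, so stage 1 gives $(8,-v)$. The forms of stages 2–5 successively take the values
$$1,\qquad 7-v,\qquad v-\tfrac1{100},\qquad 1-v-3\rho>0.$$
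This gives the entries of the table, since $v+\rho=h(v)=s'$. Stages 6–8 fix the result, which is $\operatorname{enc}(c')$. ∎

### 4.3 Undecidability at width 2

**Corollary 4.2.** *There are a width-2 network $G\colon\mathbb R^2\to\mathbb R^2$ and a rational $\tau$ for which the following problem is RE-complete.*

- *Input: a closed rational rectangle with non-empty interior.*
- *Question: does some orbit starting in it reach the half-plane $Y\ge\tau$?*

*The same holds when the input is a single rational point.*

*Proof.* Membership in RE holds because each iterate of $G$ is a computable CPA map.

For hardness, take $d=1$ and a machine that, from $c_y=(0,2^e,0,y)$, simulates the $e$-th Turing machine. If that machine halts, ours empties its counters and enters state $Q-1$, which it visits in no other case.

Put $\tau=8+h\bigl((4-\frac1Q)/100\bigr)$. Among the states in Theorem 4.1, only the encodings have $Y\ge8$. An encoding has $Y\ge\tau$ exactly when $q=Q-1$ and $n=0$. Hence, for every $y\in[0,1]$, the orbit of $\operatorname{enc}(c_y)$ reaches the half-plane if and only if machine $e$ halts.

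For the first statement, use the rectangle
$$A^{-1}\bigl([3,7]\times\{s^*(c_y):y\in[0,1]\}\bigr).$$
It has non-empty interior and lies in $[0,1]^2$. Its image under $A$ lies in $R$, and stage 6 is $X\leftarrow\min(X,2)$. So $G$ sends each of its points to some $(s^*(c_y),-1)$, a state reached during the first machine step from $c_y$. ∎

**Remark 4.3 (Relation to [4, 5]).** Four more cuts clamp the state to $[0,1]\times[-1,9]$. After rescaling, $G$ is a self-map of the unit square and the target is a rectangle, as in the reachability problem of [5]. The saving in width costs time: the simulations of [4, 5] have constant overhead per Turing machine step, whereas ours goes through counters.

## 5 The limit sets of gadgets

### 5.1 The characterisation

**Theorem 5.1.** *For every $d\ge1$ there are a network $G_d$ of width $d+1$ and an open box $W_d\subseteq\mathbb R^{d+1}$ such that the following are equivalent for $K\subseteq[0,1]^d$:*

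1. *$K$ is effectively closed;*
2. *$K$ is the limit set of $(\iota,G_d,W_d)$ for some rational affine map $\iota$;*
3. *$K$ is the limit set of a gadget of some width.*

*Moreover, $\iota$ can be computed from a program enumerating the complement of $K$.*

We use Thompson's group $F$, which consists of the deformations of $[0,1]$ with dyadic breakpoints and slopes that are powers of 2. It is generated by two elements. For any two finite increasing sequences of dyadic points of $(0,1)$ of the same length, some element of $F$ maps the first to the second [6, Corollary 2.6 and Lemma 4.2].

**Lemma 5.2 (Probing).** *There are $G_d$ and $W_d$ as above with the following property. From a program enumerating a finite or infinite sequence of open dyadic boxes $B_1,B_2,\dots$, one can compute $\iota$ such that each $x\in[0,1]^d$ raises exactly as many alarms as there are indices $j$ with $x\in B_j$.*

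*Proof.* Load the input into the passengers by $y_i=(1+2x_i)/4$. Intersect each box with $(-\frac14,\frac54)^d$ and skip the empty ones. In the coordinates $y$, each side of a box then has dyadic endpoints in $(0,1)$. Put $J=(\frac14,\frac34)$.

Consider the following algorithm. Given $e$, it runs program $e$. Whenever a box $B_j$ is produced, it does three things.

1. For each $i$, it searches for a word in the generators of $F$ and their inverses that maps the $i$-th side of the box onto $J$. It applies this word to $y_i$, letter by letter.
2. It passes through a distinguished idle state $q_*$, used nowhere else.
3. It applies the inverse words.

The searches terminate by the cited property of $F$. In state $q_*$ we have $y\in J^d$ if and only if $x\in B_j$, and step 3 restores the passengers exactly.

By Section 2.2, one fixed machine with $d$ passengers runs this algorithm from $(0,2^e,0,y)$, and visits $q_*$ only with $n>0$ and $m=0$. Let $G_d$ be its network from Theorem 4.1. Put $\iota(x)=\operatorname{enc}(0,2^e,0,y)$, which is affine in $x$, and
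$$W_d=\Bigl\{\tfrac1{100}\Bigl(3+\tfrac{q_*+(2+\eta)/4}{Q}\Bigr):\eta\in J\Bigr\}\times(-2,9)\times J^{d-1}.$$

The first side of $W_d$ lies in $(0.03,0.04)$. During one machine step, the states $P_j$ and $P_j^*$ with $j<n$ have $X<0.001$, and $P_n^*$ has $X>0.08$. So only $(P_n,Z)$, whose first coordinate is $\hat\mu/100$, can lie in $W_d$. It does so exactly when $n>0$, $q=q_*$, $m=0$ and $y\in J^d$. ∎

*Proof of Theorem 5.1.* Lemma 5.2 gives (1)⇒(2), and (2)⇒(3) is trivial. For (3)⇒(1), the preimage of $W$ under $G^{[t]}\circ\iota$ is open. Whether it contains a given closed dyadic box is decidable, by linear programming over the activation patterns. Enumerate the interiors of all such boxes, for all $t$. ∎

The window is a box, so the alarm is a conjunction of linear inequalities. One more neuron can compute the ReLU of the minimum of the corresponding affine forms, by the nested min/max compilation of [3]. At width $d+2$, the set $K$ is thus the common zero set of a non-negative error signal emitted at each iteration.

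### 5.2 Variants and consequences

**Corollary 5.3.**

1. *Every non-trivial property of effectively closed subsets of $[0,1]$ is undecidable for the limit set of a given width-2 gadget.*
2. *There is a width-2 gadget on $[0,1]$ in which every computable input raises an alarm, but whose limit set has measure at least $0.99$.*
3. *At width $d+1$, the sets of inputs that raise infinitely many alarms are exactly the effective $G_\delta$ subsets of $[0,1]^d$.*

For example, some width-2 block visits its window infinitely often precisely when its input is transcendental.

*Proof.* (1) The map $\iota$ is computable from the enumerating program, so Rice's theorem applies.

(2) Use the singular cover of Kreisel and Lacombe [10]. For each $e\ge0$, ask program $e$ for a dyadic approximation with error at most $2^{-e-10}$. If it answers, enumerate the open interval of radius $2^{-e-9}$ around the answer. These intervals cover the computable reals and have total length at most $2^{-7}$.

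(3) The set of inputs with an alarm after time $T$ is effectively open, uniformly in $T$. This gives one direction.

Conversely, write an effective $G_\delta$ set as a decreasing intersection $\bigcap_rU_r$. In an enumeration $B_1,B_2,\dots$ of $U_r$, remove from $B_j$ the closed boxes obtained by shrinking $B_1,\dots,B_{j-1}$ by $2^{-j}$ on every side. What remains is a finite union of open dyadic boxes. The new boxes still have union $U_r$ on the cube, and each point lies in finitely many of them.

Enumerate the new boxes for all $r$. A point lies in infinitely many of them exactly when it lies in every $U_r$. Now apply Lemma 5.2. ∎

### 5.3 The lower end: width $d$

From now on, $\bar G$ denotes the affine map obtained by erasing the ReLUs of $G$. The first step of the next proof is the unbounded level set argument of [7, 8].

**Proposition 5.4.** *Some effectively closed subset of $[0,1]^d$ is not the limit set of any gadget of width at most $d$.*

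*Proof.* Obtain $K$ by removing from the cube two computable sequences of open balls. Choose the balls with disjoint closures inside $(0,1)^d$, the two sequences shrinking to two different points. Suppose that $K$ is the limit set of $(\iota,G,W)$, of width at most $d$. Put $\gamma_t=G^{[t]}\circ\iota$ and $\Phi_t=\bar G^{[t]}\circ\iota$.

Fix $t$. Call $x\in\mathbb R^d$ *regular* if $\Phi_t$ is injective and all neurons of $\gamma_t$ are positive at $x$. We claim that every other point lies on an unbounded path along which $\gamma_t$ is constant.

Consider the first layer with a zero neuron at $x$, or the output layer if there is none. Let $\Psi$ be the affine map giving the pre-activations of that layer when the earlier ReLUs are erased. If $\Psi$ is not injective, move from $x$ in a direction along which it is constant. Otherwise $\Psi$ is bijective and the layer is hidden; move so as to decrease only the pre-activation of the zero neuron. In both cases $\gamma_t$ stays constant, either forever or until a neuron of an earlier layer vanishes. The claim follows by induction on the layer.

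Let $B$ be a removed ball, and choose $x\in B$ and $t$ with $\gamma_t(x)\in W$. The component $V$ of $\gamma_t^{-1}(W)$ containing $x$ avoids $\partial B\subseteq K$, so $V\subseteq B$. By the claim, all its points are regular. Hence $\Phi_t$ is bijective and agrees with $\gamma_t$ on the closure of $V$. It follows that $V$ is open and closed in the convex set $\Phi_t^{-1}(W)$, and so equals it.

Thus each removed ball contains a set $\Phi_t^{-1}(W)$, with distinct values of $t$ for distinct balls. In particular $\iota$ and $\bar G$ are invertible, and $W$ is bounded. Since $W$ is open and the balls become arbitrarily small, some power of $\bar G^{-1}$ is a contraction. The sets $\Phi_t^{-1}(W)$ then converge to a single point, whereas the balls accumulate at two. ∎

### 5.4 When self-similarity is forced

We return to $d=1$. A *Cantor set* is a non-empty compact set $K$ with empty interior and no isolated point. Its *gaps* are the bounded components of $\mathbb R\setminus K$. Two gaps with right endpoints $b$ and $b'$ are *similar* if, for some $\lambda>0$ and all small enough $z\ge0$,
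$$b+z\in K\iff b'+\lambda z\in K.$$
A gap is *opened by time $t$* if it is not contained in $K_t$.

**Theorem 5.5.** *Let a Cantor set $K$ be the limit set of a gadget on $[0,1]$.*

1. *If the gadget is scalar, of any width, the gaps of $K$ form at most four similarity classes.*
2. *If the gadget has width 2, the gaps opened by time $t$ form $O(t^2)$ similarity classes.*

*Proof.* Suppose that all states reached up to time $t$ lie in a union $\Gamma$ of $N$ lines. We show that the gaps opened by time $t$ form at most $2N(N+1)$ classes.

Take as *vertices* the intersection points of the lines, together with one point of $W$ on each line that meets $W$. They divide $\Gamma$ into at most $N(N+1)$ closed *edges*, possibly unbounded. Let $S$ be the set of states whose forward orbit, starting point included, avoids $W$.

Let $(a,b)$ be a gap whose first alarm occurs at time $r\le t$, and put $\gamma=G^{[r]}\circ\iota$. The set $K_r$ is a finite union of closed intervals, and $K$ accumulates at $b$ from the right. So for small $\eta>0$ the interval $I=[b,b+\eta]$ lies in $K_r$, and $\gamma$ maps it affinely into an edge $E$. We have
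$$K\cap I=\gamma^{-1}(S)\cap I.$$
The map $\gamma$ is not constant on $I$, because $K$ has empty interior. The similarity class of the gap is therefore determined by the point $\gamma(b)$ and the direction in which $\gamma(I)$ leaves it.

We claim that $\gamma(b)$ is the first or the last point of $S\cap E$. Every point of the gap raises an alarm at time $r$ or later, so $\gamma((a,b))$ avoids $S$. This set meets $W$ on some line $\Lambda$ of $\Gamma$. Hence
$$D=\gamma((a,b))\cup(\Lambda\cap W)$$
is a connected subset of $\Gamma\setminus S$ that contains a vertex and has $\gamma(b)$ in its closure. If $\gamma(b)$ lay strictly between two points of $S\cap E$, then $D$ would be confined to the open segment between them, which contains no vertex. This proves the claim.

The direction of $\gamma(I)$ points towards the rest of $S\cap E$. So each edge accounts for at most two classes.

For (1), take $N=1$ for all $t$. For (2), we may assume $k=2$. Let $G$ have $L$ hidden layers. If no neuron vanishes at $z$, then $G(z)=\bar G(z)$. Otherwise, at the last layer with a zero neuron, the state lies on a coordinate axis, and the remaining layers act on it by a fixed affine map. Then $G(z)$ lies in a fixed union $\Delta$ of $2L$ lines. The states reached up to time $t$ thus lie in
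$$\bigcup_{j\le t}\bar G^{[j]}\bigl(\Delta\cup\iota(\mathbb R)\bigr),$$
and we can take $N\le(2L+1)(t+1)$. ∎

**Corollary 5.6 (The squared Cantor set).** *The set $K=\{x^2:x\in\mathcal C\}$ is the limit set of a width-2 gadget, but of no scalar gadget. For any width-2 gadget with limit set $K$, if $K_t$ lies within distance $4^{-n-2}$ of $K$, then $t=\Omega(2^{n/2})$.*

*Proof.* The set is effectively closed, so Theorem 5.1 applies. For each $n$ it has at least $2^n$ gaps of length at least $\frac29\,4^{-n}$, and all of them must be opened to reach the stated precision. By Theorem 5.5, it suffices to show that no two distinct gaps are similar.

Put $\mathcal C_0=\mathcal C-\frac13$. If $b$ is the right endpoint of a gap of $\mathcal C$, then for small $z\ge0$ we have $b+z\in\mathcal C$ exactly when $z\in\mathcal C_0$. A similarity between the gaps of $K$ ending at $b^2$ and $b'^2$ thus gives an increasing correspondence $z\mapsto z'$ near $0$ that preserves $\mathcal C_0$, with
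$$2b'z'+z'^2=\lambda(2bz+z^2).$$
In particular, $z'/z$ has a positive limit $\kappa$ as $z\to0$.

The gaps $4^{-j}(\frac16,\frac12)$ of $\mathcal C_0$ have endpoint ratio 3. All its other gaps have endpoint ratio at most $\frac43$. So for large $j$ the point $z=4^{-j}/2$ is sent to another point of this form. Hence $\kappa$ is a power of 4, and $z'=\kappa z$ for infinitely many $z$.

Comparing coefficients gives $\lambda=\kappa^2$ and $b'=\kappa b$. Since $b,b'\in[\frac13,1]$, we conclude that $\kappa=1$ and $b=b'$. ∎

## 6 Summary and open problems

The limit sets of iterated ReLU networks on $[0,1]^d$ are the effectively closed sets, and $d+1$ is the least width at which they all occur (Theorem 5.1 and Proposition 5.4). On the interval this is the width of the original fractal gadget, and reachability is already undecidable there (Corollary 4.2). Self-similarity is forced when the state is scalar, and it governs how fast a width-2 gadget can converge (Theorem 5.5).

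We leave three questions open:

1. Does Theorem 5.1 hold at width $d+1$ when the window must be a half-space?
2. Can a fixed width-2 block simulate a Turing machine with polynomial slowdown?
3. Which sets have a width-2 gadget that reaches precision $2^{-n}$ in time polynomial in $n$?
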